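# Frontier estimation in location-scale models with unobserved environments: pairs and triples of firms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Location-scale models remove the effect of environmental factors from inputs and outputs, and thereby define a "pure" frontier common to all firms. We show that this frontier can be estimated without any data on the environment, when firms come in $n$ groups of fixed size whose members share an environment. Each group has, for every variable, its own arbitrary location and its own scale, the latter within fixed bounds. The pure variables are assumed to have a density bounded above and below on the part of a box lying above a monotone Lipschitz frontier.

A pair of firms brings as many nuisance parameters as observations. Nevertheless, pairs determine a convex frontier, and the exact minimax rate is $(\log n)^{-2}$. No finite degree of smoothness makes this rate polynomial. Triples give a polynomial rate without convexity, provided that the frontier is flat at the smallest outputs and the density is smooth near two opposite corners of the box. Suppose moreover that the frontier leaves its flat part at a positive angle, and that its rising part and the density have $\beta$ derivatives. Then the minimax rate from triples lies between $n^{-1/2}$ and $n^{-1/2+K/\beta}$, with $K$ independent of $\beta$.

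**Key Words:** Nonparametric Frontiers, Unobserved Heterogeneity, Incidental Parameters, Minimax Rates, Pure Efficiency.

## 1 Introduction

Efficiency analysis measures a firm against the best that could be done in its circumstances. In the input orientation, the benchmark is the smallest input $Y$ with which outputs $X\in\mathbb R^{d_x}$ can be produced. The circumstances are described by environmental factors $Z\in\mathbb R^{d_z}$. Conditional frontiers (Cazals et al., 2002; Daraio and Simar, 2005) account for them by smoothing over $Z$, at rates that worsen with $d_z$ (Jeong et al., 2010).

Florens, Simar and Van Keilegom (2011), hereafter FSVK, assume instead that the environment shifts and rescales each variable. Undoing these transformations gives pure inputs and outputs, and a pure frontier against which all firms can be compared. FSVK obtain root-$n$ convergence for the pure order-$m$ frontier and consistency for the full one. Their bandwidth conditions require the location and scale functions to have more than $3d_z/2$ derivatives. More seriously, every relevant factor has to be measured.

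Existing treatments of unmeasured factors use further structure. Simar et al. (2016) use an instrument. Fixed-effects frontier models use replication, but with a parametric frontier and an additive effect on a single variable (Greene, 2005; Chen et al., 2014; Zhang, 2026).

We ask whether replication alone is enough in the model of FSVK. We observe $n$ groups of $k$ firms, such as banks in one local market, and know only that the members of a group face the same environment. Nothing is assumed about the dimension of $Z$ or the smoothness of its effects. Since $k$ is fixed, no group can be whitened consistently (Neyman and Scott, 1948). For bounded scales, and a pure density bounded above and below on a bounded attainable set, we prove the following.

* **Pairs suffice for a convex frontier.** The minimax rate is exactly $(\log n)^{-2}$. The lower bound remains logarithmic under any finite smoothness, and the order-$m$ frontier has no uniformly consistent estimator over the convex class (Theorem 1).
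* **Triples give polynomial rates.** This holds for monotone Lipschitz frontiers that are flat at small outputs, when the density is smooth near two corners. On the smooth classes of Section 3, the minimax exponent tends to $1/2$ as the smoothness grows, and no larger fixed group size exceeds $1/2$ (Theorem 2).

On these smooth classes, three is therefore the exact group size at which polynomial rates begin.

The closest statistical work concerns the recovery of an error law from small samples. For location effects alone, see Kotlarski (1967) and Li and Vuong (1998). With location and scale effects, one has the classical problem of reconstructing a univariate type from a studentized sample. Uniqueness conditions are given by Kagan et al. (1973) and Zinger and Kagan (1976), and stability in the Lévy distance by Zinger (1979). D'Haultfœuille and Février (2015) identify mixtures from three measurements through moving supports. Logarithmic rates for supports under known additive noise appear in Goldenshluger and Tsybakov (2004) and Brunel et al. (2021). We know of no earlier frontier rates for pairs or triples with both kinds of effects.

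Several of our tools are borrowed. The estimating equation for pairs is a version of the cross-relation of blind channel identification (Xu et al., 1995). The differential identity used for triples is of the Euler–Poisson type known for Dirichlet averages (Carlson, 1977). Interpolating to obtain Hölder stability is a standard device in inverse problems (Stefanov and Uhlmann, 2009).

Section 2 fixes notation and Section 3 presents the model. Section 4 gives the estimators and their properties. Section 5 discusses their use, and Section 6 concludes. The formal conditions and the proofs are in the Appendix.

## 2 Basic Notations

Put $d=d_x+1\ge2$ and $W=(X,Y)$. Products, ratios, absolute values and inequalities between vectors are componentwise, and distances are in the maximum norm. We write $\Pi(w)=\prod_jw_j$, $x^a=\prod_jx_j^{a_j}$, $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. The $C^l$ norm is the largest supremum norm of a partial derivative of order at most $l$.

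The model of FSVK is $W=\mu(Z)+\sigma(Z)\varepsilon$, where $\varepsilon=(\varepsilon_x,\varepsilon_y)$ is independent of $Z$ and has law $P$ with density $f$. By their Lemma 4, the choice of location and scale functionals is a normalization. We use the lower endpoint and the range, so that the pure attainable set is

$$\Psi=\{(x,y)\in[0,1]^d:\ y\ge\varphi(x)\},\qquad\varphi(\mathbf 0)=0.$$

Here $\varphi$ is the pure frontier. Supports of this form are standard in boundary estimation (Korostelev et al., 1995). The pure inefficiency and the pure order-$m$ frontier are

$$\rho(\varepsilon)=\varepsilon_y-\varphi(\varepsilon_x),\qquad\varphi_m(x)=\int_0^1P(\varepsilon_y\ge y\mid\varepsilon_x\ge x)^m\,dy.$$

For an integrable function or a finite signed measure $h$ on $\mathbb R^d$, let $\|h\|_{-l}$ be the supremum of $|\int gh|$ over all $g\in C^l(\mathbb R^d)$ that vanish outside $[-1,2]^d$ and satisfy $\|g\|_{C^l}\le1$. Objects attached to a second law $P^*$ carry a star.

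## 3 The Location-Scale Model

We observe

$$W_{ij}=\mu_i+\sigma_i\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,k,\tag{1}$$

where the $\varepsilon_{ij}$ are i.i.d. with law $P$. We condition on the unobserved environments, so that $\mu_i=\mu(Z_i)\in\mathbb R^d$ and $\sigma_i=\sigma(Z_i)\in[1/B,B]^d$ are arbitrary unknown constants. The constant $B\ge4$ is fixed.

We use three classes of laws, defined by conditions (C1)–(C4) of the Appendix. In all three, $\varphi$ is nondecreasing, Lipschitz and bounded away from 1, and $f$ is bounded above and below on $\Psi$.

* In $\mathcal P_{\rm cx}$, the frontier is convex.
* In $\mathcal P_{\rm Lip}$, the frontier has a *floor*: it vanishes near $\mathbf 0$. Also, $f$ has $3d$ bounded derivatives near the corners $\mathbf 0$ and $\mathbf 1$.
* In $\mathcal P_\beta\subset\mathcal P_{\rm Lip}$, where $\beta\ge3d$ is an integer, the density and the rising part of the frontier have $\beta$ bounded derivatives, and the frontier leaves the floor at a positive angle.

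A floor represents a minimum operating input, which suffices for all small outputs. The minimax risk is

$$\mathcal R_{n,k}(\mathcal P)=\inf_{\hat\varphi}\ \sup_{P\in\mathcal P}\ \sup_{(\mu_i,\sigma_i)_{i\le n}}E\|\hat\varphi-\varphi\|_\infty.$$

For $k=1$ it does not tend to zero, since drawing the $\mu_i$ uniformly from a huge cube makes the law of the data almost free of $P$.

**Interpretation**

The environment does not affect the signs of $\Delta_i=W_{i2}-W_{i1}$. Let $\mathcal S_\pm=\{(x,y):x>\mathbf 0,\ \pm y>0\}$. On $\mathcal S_+$ the second firm is the larger one. On $\mathcal S_-$ it dominates the first. For $a\in\mathcal A=[0,B^2]^{d_x}$ and integers $l\ge0$, put $\eta_a(x,y)=x^a|y|$ and

$$A_\pm(a,l)=E\big[\eta_a(\varepsilon_{12}-\varepsilon_{11})^l\,I(\varepsilon_{12}-\varepsilon_{11}\in\mathcal S_\pm)\big].$$

The environment multiplies these two moments by the same factor, so it cancels from their ratio.

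Over differences of points of $\Psi$ that lie in $\mathcal S_+$, the supremum of $\eta_a$ is 1, reached by the pair $(\mathbf 0,\mathbf 1)$. In $\mathcal S_-$ it is best to place the first firm at $(\mathbf 0,1)$ and the second on the frontier, which gives

$$H(a)=\sup_{x\in(0,1]^{d_x}}x^a\{1-\varphi(x)\}\in[1/B,1].$$

Hence $(A_-/A_+)^{1/l}\to H(a)$. If $P\in\mathcal P_{\rm cx}$, the map $u\mapsto\log\{1-\varphi(e^u)\}$ is concave, nonincreasing and $B^2$-Lipschitz in each coordinate. At $\log x$ it therefore has a supergradient $-a$ with $a\in\mathcal A$, and so

$$1-\varphi(x)=\min_{a\in\mathcal A}x^{-a}H(a),\qquad x\in(0,1)^{d_x}.\tag{2}$$

Thus pairs determine the frontier. The argument needs at least two variables, because for one variable the two signs carry the same information.

With a third firm, the ratio $R_i=(W_{i3}-W_{i1})/\Delta_i$ is free of the environment. Give group $i$ the weight $\varpi_i=\Pi(\Delta_i)^{s-1}I(\Delta_i>\mathbf 0)$, for an integer $s\ge2$. The weighted law of $R_i$,

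$$\int g\,dQ_P=E[\varpi_ig(R_i)]/E[\varpi_i],$$

depends only on $P$ and $s$. Large $s$ pushes the first two firms towards $\mathbf 0$ and $\mathbf 1$, so that $Q_P$ is a blurred copy of $P$. The blur has width about $1/s$, and we can only afford $s$ of order $\log n$. It also depends on the unknown $P$. The main step of the paper is to show that it can nevertheless be removed stably.

## 4 Estimation

### 4.1 The proposed estimators

Both estimators are minimum-distance estimators. Each criterion is continuous in $f^*\in L^1$. We enumerate a countable $L^1$-dense subset of the class and let $\hat P$ be the first element within $1/n$ of the infimum. Its density and frontiers are $\hat f$, $\hat\varphi$ and $\hat\varphi_m$.

For pairs, let $\hat A_\pm(a,l)=n^{-1}\sum_i\eta_a(\Delta_i)^lI(\Delta_i\in\mathcal S_\pm)$. We minimize over $P^*\in\mathcal P_{\rm cx}$ the criterion

$$\sup_{a\in\mathcal A,\ 0\le l\le N}\big|\hat A_-(a,l)A^*_+(a,l)-\hat A_+(a,l)A^*_-(a,l)\big|.\tag{3}$$

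For triples, let $\hat Q=\sum_i\varpi_i\delta_{R_i}/\sum_i\varpi_i$, with $\hat Q=0$ if all weights vanish. We minimize over $\mathcal P_{\rm Lip}$ or $\mathcal P_\beta$ the criterion

$$\|\hat Q-Q_{P^*}\|_{-d}.\tag{4}$$

### 4.2 Asymptotic results

All statements hold for sufficiently large $n$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $N$, $s$, $P$ or the environments.

**Theorem 1 (pairs).** *Consider model (1) with $k=2$.*

*(i) For convex frontiers,*
$$c(\log n)^{-2}\le\mathcal R_{n,2}(\mathcal P_{\rm cx})\le C(\log n)^{-2}.$$
*The upper bound is attained by (3) with $N$ a small multiple of $\log n$.*

*(ii) For every integer $\beta\ge3d$,*
$$\mathcal R_{n,2}(\mathcal P_\beta\cap\mathcal P_{\rm cx})\ge c(\log n)^{-\beta}.$$
*The lower bounds in (i) and (ii) remain valid if $P$ is known to be uniform on $\Psi$ and all $\mu_i$ lie in $[-1,1]^d$.*

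*(iii) For every $m\ge1$ and $x\in[0,1)^{d_x}$, no estimator of $\varphi_m(x)$ is consistent uniformly over $\mathcal P_{\rm cx}$ and the environments.*

Part (iii) reverses the usual order of difficulty. In FSVK the partial frontier is the easier object, whereas from pairs the full frontier can be recovered and the partial one cannot.

**Theorem 2 (triples).** *Consider model (1) with fixed $k\ge3$. There are constants $\gamma,K>0$, depending only on $d$ and $B$, such that the following hold.*

*(i) For Lipschitz frontiers with a floor and a density smooth near the two corners,*
$$\mathcal R_{n,k}(\mathcal P_{\rm Lip})\le Cn^{-\gamma}.$$
*This is attained by (4) with $s$ a small multiple of $\log n$.*

*(ii) For the smooth classes with a floor, and every integer $\beta\ge3d$,*
$$cn^{-1/2}\le\mathcal R_{n,k}(\mathcal P_\beta)\le Cn^{-1/2+K/\beta}.$$
*The upper bound is attained by (4) with $s=\lceil32Bd\beta^{-1}\log n\rceil$, and it also holds for $E\|\hat f-f\|_1$.*

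The proof rests on the following inequality, which needs no smoothness away from the two corners.

**Proposition 3.** *Let $P$ and $P^*$ satisfy (C1) and (C3) with $\beta\ge3d$, and put $\gamma_1=(\beta-2d)/(\beta+2d)$. For all $s\ge s_0(d,B,\beta)$,*
$$\|f-f^*\|_{-3d}\le C\Big(\|Q_P-Q_{P^*}\|_{-d}+e^{-s/(8B)}\|f-f^*\|_1\Big)^{\gamma_1}.$$

Theorem 2 also provides partial frontiers and scores for individual firms. Consider a further group, independent of the sample. Let $V$ be its data after each variable is standardized by its within-group mean and standard deviation. Let $\bar\rho_P(V)\in[0,1]$ be the conditional mean, given $V$, of the pure inefficiency of its first firm. When $P$ is known, this is the best mean-square predictor among those invariant to location and scale.

**Corollary 4.** *In the setting of Theorem 2(ii), for fixed $m$ and $x_0<1$,*
$$E\sup_{x\in[0,x_0]^{d_x}}|\hat\varphi_m(x)-\varphi_m(x)|+E|\bar\rho_{\hat P}(V)-\bar\rho_P(V)|\le Cn^{-1/2+K/\beta}.$$

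## 5 Practical Aspects

**Choice of location and scale.** Under Theorem 2(ii), the means and variances of $\hat P$ converge at the rate of $\hat f$. Since the frontiers are Lipschitz, passing to the mean-variance units of FSVK preserves the rate on compact subsets of the interior of the output range.

**Ranking of firms.** With fixed $k$, the environment of a given group remains uncertain, and so does the inefficiency of a given firm. Firms from different groups can be ranked by $\bar\rho_{\hat P}(V)$, with $\hat P$ computed from the other groups. Corollary 4 bounds the cost of not knowing the technology.

**Computation and constants.** The criteria (3) and (4) are minimized over infinite-dimensional classes, and we give no efficient algorithm. The constant $K$ from the proof is large, so the upper bound in Theorem 2(ii) improves on (i) only for large $\beta$.

## 6 Conclusions

Under the bounded-support conditions used here, a pure frontier can be learned without observing the environment. Pairs of firms reveal a convex frontier at the exact rate $(\log n)^{-2}$. For smooth models with a floor, the minimax exponent is zero with pairs and approaches $1/2$ with triples.

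We have not determined the exact exponent for triples at fixed $\beta$, nor whether the floor can be dispensed with. Limit distributions also remain open.

## Appendix: Proofs

**(C1)** $\varphi:[0,1]^{d_x}\to[0,1-1/B]$ is nondecreasing and $B$-Lipschitz, with $\varphi(\mathbf 0)=0$. The density vanishes outside $\Psi$, and $1/B\le f\le B$ on $\Psi$.

**(C2)** $\varphi$ is convex.

**(C3)** $\varphi=0$ on $[0,1/B]^{d_x}$, and $f$ has $C^\beta$ norm at most $B$ on each of the cubes $[0,1/B]^d$ and $[1-1/B,1]^d$.

**(C4)** $f=b$ on $\Psi$ and $\varphi=\max(\psi,0)$, where $b\ge1/B$ and $\psi$ have $C^\beta$ norm at most $B$ on $[0,1]^d$ and $[0,1]^{d_x}$ respectively. If $\psi(x)\ge0$, then $\psi(x+t(\mathbf 1-x))\ge t/B$ for $0\le t\le1$.

The class $\mathcal P_{\rm cx}$ is defined by (C1) and (C2). The class $\mathcal P_{\rm Lip}$ is defined by (C1) and (C3) with $\beta=3d$. The class $\mathcal P_\beta$ is defined by (C1), (C3) and (C4).

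For lower bounds we use Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2). Suppose the environments are drawn from a prior, and the resulting laws of the data under $P$ and $P^*$ are within total variation distance $1/2$. Then the minimax risk is at least $\|\varphi-\varphi^*\|_\infty/4$.

**Lemma 5.** *Let $P,P^*\in\mathcal P_{\rm cx}$, $a\in\mathcal A$ and $N\ge4d+2$. If $|A_-A_+^*-A_+A_-^*|(a,l)\le\epsilon$ for $0\le l\le N$, then $|H(a)-H^*(a)|\le CN^{-2}+C^N\epsilon$.*

**Proof.** Drop $a$ from the notation and suppose $H\ge H^*$. On the convex set

$$\mathcal K=\{(w_1,\dots,w_4)\in\Psi^2\times(\Psi^*)^2:\ w_2-w_1\in\mathcal S_-,\ w_4-w_3\in\mathcal S_+\},$$

consider $G=\eta_a(w_2-w_1)\eta_a(w_4-w_3)$. Its supremum is $H$. Its $l$-th moment under the restriction of $P^2\otimes(P^*)^2$ to $\mathcal K$ is $A_-A_+^*$. Let $\nu$ be the image of this restricted measure under $1-G/H$.

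Interchanging $P$ and $P^*$ gives a variable $G^*\le H^*$ with moments $A_+A_-^*$. Let $\nu^*$ be the corresponding image under $1-G^*/H$. It is supported on $[t_0,1]$, where $t_0=1-H^*/H$.

We first show that

$$\nu[0,\lambda t]\le C\lambda^{4d}\nu[0,t],\qquad\nu[0,t]\ge ct^{4d}\qquad(\lambda\ge1,\ 0<t\le1).\tag{5}$$

Put $\kappa=2(1+\sum_ja_j)$. The function $G^{1/\kappa}$ is a weighted geometric mean of positive linear forms, hence concave. So $\Gamma=1-(G/H)^{1/\kappa}$ is convex, has infimum 0, and satisfies $\Gamma\le1-G/H\le\kappa\Gamma$. Contract $\mathcal K$ by the factor $1/(2\kappa\lambda)$ about a point where $\Gamma\le t/(2\kappa)$. This maps $\{\Gamma\le\lambda t\}$ into $\{\Gamma\le t/\kappa\}$. The density bounds now give the first inequality. The second follows on taking $\lambda=1/t$. Indeed, $\nu[0,1]\ge c$ because both supports contain $[0,1]^{d_x}\times[1-1/B,1]$.

Let $q=4d+2$ and $M=\lfloor N/q\rfloor$, and define the Jackson kernel $p$ by

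$$p(\sin^2\vartheta)=\Big(\frac{\sin M\vartheta}{M\sin\vartheta}\Big)^{2q}.$$

It is a polynomial of degree less than $N$. On $[0,1]$ it satisfies $0\le p(t)\le\min\{1,(M^2t)^{-q}\}$, and $p\ge c$ on $[0,M^{-2}]$. Summing (5) over dyadic intervals gives

$$\int tp\,d\nu\le CM^{-2}\int p\,d\nu,\qquad\int p\,d\nu\ge cM^{-8d}.$$

The polynomial $(t_0-t)p(t)$ has degree at most $N$ and is bounded by 1 on $[0,1]$. Since $H\ge1/B$, its coefficients in powers of $H(1-t)$ have absolute sum at most $C^N$. Its integral against $\nu^*$ is nonpositive, so its integral against $\nu$ is at most $C^N\epsilon$. Dividing by $\int p\,d\nu$ yields $t_0\le CN^{-2}+C^N\epsilon$. □

**Proof of Theorem 1.** *Upper bound in (i).* We have $E\hat A_\pm=\bar\eta A_\pm$, where $\bar\eta=n^{-1}\sum_i\eta_a(\sigma_i)^l\in[C^{-l},C^l]$. Let $D_n$ be the supremum of $|\hat A_\pm-E\hat A_\pm|$ over $a$, $l\le N$ and both signs.

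Every smooth $F$ on $\mathcal A$ satisfies $\sup|F|\le C\sum_{\alpha\in\{0,1\}^{d_x}}\int_{\mathcal A}|\partial^\alpha F|$. Differentiating $\eta_a(\Delta_i)^l$ in $a_j$ multiplies it by $l$ times the logarithm of the $j$-th coordinate of $\Delta_i$. These logarithms have bounded moments of each order, since $f\le B$. A variance bound thus gives $ED_n\le C^Nn^{-1/2}$.

The criterion (3) is at most $2D_n$ at $P$. Hence Lemma 5 applies to $P^*=\hat P$, for all $a$, with $\epsilon=C^N(4D_n+1/n)$. By (2),

$$\|\varphi-\varphi^*\|_\infty\le\sup_a|\log H(a)-\log H^*(a)|\le B\sup_a|H(a)-H^*(a)|.$$

The risk is therefore at most $CN^{-2}+C^Nn^{-1/2}$. Take $N=\lfloor c\log n\rfloor$ with $c$ small.

*Lower bounds in (i) and (ii).* We treat any integer $\beta\ge2$. The case $\beta=2$ gives (i).

*Step 1: an oscillating frontier.* On the interior of $J=[5/8,7/8]$, set

$$\xi(x)=\log\frac{x-5/8}{7/8-x},\qquad e_\theta(x)=c_1\lambda^{-\beta}\{(x-5/8)(7/8-x)\}^{\beta+1}\cos(\lambda\xi(x)-\theta),$$

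where $\lambda\ge1$. Set $e_\theta=0$ elsewhere. Since $|\xi^{(j)}(x)|\le C\{(x-5/8)(7/8-x)\}^{-j}$ for $1\le j\le\beta$, we have $\|e_\theta\|_{C^\beta}\le Cc_1$.

Let $\psi_\theta(x)=x^2-1/4+e_\theta(x)$. Let $P_\theta$ be uniform on the set $\Psi_\theta$ with frontier $\max\{\psi_\theta(x_1),0\}$. For small $c_1$, the function $\psi_\theta$ is convex and $\psi_\theta'\ge1/2$ on $[1/2,1]$, so $P_\theta$ satisfies (C1)–(C4). At $x_1=3/4$ the frontiers of $P_0$ and $P_\pi$ differ by $c\lambda^{-\beta}$.

*Step 2: changing the phase by a coordinatewise map.* Define $\mathsf x_t(x)=\xi^{-1}(\xi(x)+t)$ on $J$, and $\mathsf x_t(x)=x$ elsewhere. After rescaling $J$ to $[0,1]$, this is $p\mapsto pe^t/(1-p+pe^t)$, which is holomorphic in $t$ near 0. From $\xi'(\mathsf x_t)\mathsf x_t'=\xi'$ we get, for real $t$ and $x\in J$,

$$\psi_{\theta+\lambda t}(\mathsf x_t(x))=\mathsf x_t(x)^2-\tfrac14+\mathsf x_t'(x)^{\beta+1}e_\theta(x).\tag{6}$$

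For $x\in J$ and complex $t$, define $\mathsf y_t(\psi_\theta(x))$ as the right side of (6). Let $\mathsf y_t$ be the identity outside $\psi_\theta(J)$. Both maps are continuous in their argument and holomorphic in $t$. Their piecewise derivatives are $1+O(|t|)$, uniformly in $\theta$ and $\lambda$.

Let $M_t$ apply $\mathsf x_t$ to the first coordinate and $\mathsf y_t$ to the last. For small real $t$, it maps $\Psi_\theta$ onto $\Psi_{\theta+\lambda t}$ and preserves the signs of all coordinate differences. Moreover, there is $t_1>0$, independent of $\theta$ and $\lambda$, such that for complex $|t|\le t_1$ and $u,v\in[0,1]^d$,

$$M_t(v)_j-M_t(u)_j=(v_j-u_j)\zeta_j,\qquad|\zeta_j-1|\le\tfrac14,\qquad|M_t(u)_j|\le2,\tag{7}$$

and the Jacobian of $M_t$ has modulus at most 2.

*Step 3: the prior.* Let all coordinates of $\log\sigma_i$ and $\mu_i/\sigma_i$ be independent $N(0,\upsilon)$ variables, with density $g$ and $\upsilon=1/(16\log n)$. With probability $1-O(1/n)$ they all lie in $[-1/2,1/2]$. The environments are then admissible and $\mu_i\in[-1,1]^d$. Conditioning on this event changes the laws by $o(1)$ in total variation, so we may work with the unconditioned prior.

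A pair is equivalent to the signs of $\Delta_i$ together with $L=\log|\Delta_i|$ and $T=W_{i1}/|\Delta_i|$. Given $(\varepsilon_{i1},\varepsilon_{i2})=(u,v)$, and with $\omega=|v-u|$, the density of $(L,T)$ is

$$\prod_jg(L_j-\log\omega_j)\,\omega_j\,g(T_j\omega_j-u_j).\tag{8}$$

Fix a measurable function $G$ of the pair with $|G|\le1$, and put $\Phi(\theta)=\operatorname{vol}(\Psi_\theta)^2E_\theta G$. In the integral defining $\Phi(\theta+\lambda t)$, substitute $(M_tu,M_tv)$ for $(u,v)$. The domain becomes $\Psi_\theta^2$ and the signs are unchanged. Thus $t$ enters only through the Jacobians and through (8), where $\omega_j$ becomes $\omega_j\zeta_j$ and $u_j$ becomes $M_t(u)_j$.

By (7), for real $x$,

$$\operatorname{Re}\{(x-\log\zeta_j)^2\}\ge x^2/4-C,\qquad\operatorname{Re}\{(x\zeta_j-M_t(u)_j)^2\}\ge x^2/4-C.$$

Use these with $x=L_j-\log\omega_j$ and $x=T_j\omega_j$ respectively. They dominate the integrand, uniformly in $|t|\le t_1$, by a function with integral at most $Ce^{C/\upsilon}\le n^C$. So $t\mapsto\Phi(\theta+\lambda t)$ extends holomorphically to $|t|<t_1$ and is bounded there by $n^C$.

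*Step 4: conclusion.* Cauchy's inequality gives $\sup_\theta|\Phi^{(j)}(\theta)|\le n^Cj!(\lambda t_1)^{-j}$. Since $\Phi$ is $2\pi$-periodic, its Fourier series gives $|\Phi(0)-\Phi(\pi)|\le7\sup|\Phi^{(j)}|$ for all $j\ge2$. Take $j=\lfloor\lambda t_1/e\rfloor$ and $\lambda=C_1\log n$ with $C_1$ large. Then $|\Phi(0)-\Phi(\pi)|\le n^{-2}$ for every $G$, including $G=1$.

The laws of one pair under $P_0$ and $P_\pi$ are therefore within $Cn^{-2}$ in total variation, and those of the sample are within $C/n$. Le Cam's inequality gives the bound $c(\log n)^{-\beta}$.

*Part (iii).* Draw a point uniformly from the part of the unit cube where $(x_1^2-1/4)_+\le y\le7/8$. Independently, add $1/8$ to its last coordinate with probability $p$. For $p=1/3$ and $p=2/3$, this gives two laws in $\mathcal P_{\rm cx}$ under which $\varepsilon_{12}-\varepsilon_{11}$ has the same distribution. A monotone coupling shows that $\varphi_m(x)$ is strictly larger for $p=2/3$. Take $\sigma_i=\mathbf 1$ and $\mu_i$ independent and uniform on $[-M,M]^d$. The two laws of the sample are then within $O(n/M)$ in total variation. Let $M\to\infty$. □

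**Lemma 6.** *Let $\|u\|_{C^\beta}\le2B$ on a cube $I_0\subset[0,1]^p$, and let $w\in I_0$ and $|\alpha|<\beta$. Let $I_1\subset I_0$ be a cube of side $\eta$ within distance $C\eta$ of $w$. There is a smooth $g$ supported in $I_1$ such that*
$$\Big|\partial^\alpha u(w)-\int gu\Big|\le C\eta^{\beta-|\alpha|},\qquad\|g\|_{C^l}\le C\eta^{-p-|\alpha|-l}\quad(l\le3d).$$
*In particular, if $p=d$, $\beta\ge3d$, $u\in L^1(\mathbb R^d)$ and $I_0$ has side at least $1/(2B)$, then*
$$\|u\|_{C^{2d}(I_0)}\le C\|u\|_{-d}^{\gamma_1}.\tag{9}$$

**Proof.** Rescale $I_1$ to the unit cube and fix a nonzero, nonnegative smooth bump function supported in it. The Gram matrix of the monomials of degree less than $\beta$ under this weight is invertible. So the bump times a polynomial with bounded coefficients reproduces $\partial^\alpha$ at the rescaled point $w$, on all polynomials of degree less than $\beta$. Scale back and apply Taylor's theorem at $w$.

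For (9), take $\eta=\|u\|_{-d}^{1/(\beta+2d)}$. If this exceeds $1/(2B)$, the inequality is trivial. □

**Proof of Proposition 3.** Put $h=f-f^*$ and $\delta=1/(2B)$. Let $\epsilon$ be the quantity in parentheses in the statement, and note that $\epsilon\le4$. For $\mathbf 0\le u<v\le\mathbf 1$ and $r\in\mathbb R^d$, write

$$\Pi=\Pi(v-u),\qquad z=u+r(v-u),\qquad\ell=\sum_j(u_j+1-v_j).$$

Then $1-\ell\le\Pi\le e^{-\ell}$. If $r\in[0,1]^d$, then $z\in[0,1]^d$ and $z$ is within distance $\ell$ of $r$. The density of $Q_P$ is

$$q(r)=\frac{\iint\Pi^sf(u)f(v)f(z)\,du\,dv}{\iint\Pi^{s-1}f(u)f(v)\,du\,dv}.$$

Let $\operatorname{dist}(r)$ be the distance from $r$ to $\{\mathbf 0,\mathbf 1\}$, and let $U_t=\{r\in[0,1]^d:\operatorname{dist}(r)\le t\}$. Thus $U_{2\delta}$ consists of the two cubes in (C3). If $r\in U_\delta$ and $\ell\le\delta$, then $r$ and $z$ lie in the same one of these cubes.

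*Step 1: localization.* Let $\chi\in[0,1]$ be a smooth function of $\ell$, equal to 1 for $\ell\le\delta/2$ and to 0 for $\ell\ge\delta$. Define

$$N_0=\iint\Pi^{s-1}\chi f(u)f(v)\,du\,dv,\qquad F(u,v)=\frac{\chi f(u)f(v)}{N_0},$$

$$T_Fg(r)=\iint\Pi^sF(u,v)g(z)\,du\,dv,\qquad\bar q=T_Ff.$$

The bounds on $\Pi$ give $cs^{-2d}\le N_0\le Cs^{-2d}$.

Write $\bar q=S_0/N_0$ and $q=(S_0+S_1)/(N_0+N_1)$, where $S_1$ and $N_1$ carry the factor $1-\chi$. Then

$$q-\bar q=\frac{N_0S_1-N_1S_0}{N_0(N_0+N_1)}.$$

As maps of the probability density $f\in L^1$, with values in $L^1$ or $\mathbb R$, the terms $S_0$ and $N_0$ have size and Lipschitz constant at most 3. For $S_1$ and $N_1$ the corresponding bound is $3e^{-(s-1)\delta/2}$. Hence $f\mapsto q-\bar q$ has Lipschitz constant at most $Cs^Ce^{-s\delta/2}\le Ce^{-s/(8B)}$ on the class. It follows that

$$\|\bar q-\bar q^*\|_{-d}\le C\epsilon,\qquad\text{where }\ \bar q-\bar q^*=T_Fh+T_{F-F^*}f^*.\tag{10}$$

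*Step 2: inverting a known blur.* Consider the differential operator

$$\mathcal L=\prod_{j=1}^d\Big\{1-\frac{r_j(1-r_j)\partial_{r_j}^2+(s+2)(1-2r_j)\partial_{r_j}}{(s+1)(s+2)}\Big\}.$$

In one dimension, direct differentiation gives

$$\begin{aligned}\partial_u\partial_v\{(v-u)^{s+2}g(z)\}={}&-(s+1)(s+2)(v-u)^sg(z)\\&+(s+2)(1-2r)(v-u)^{s+1}g'(z)+r(1-r)(v-u)^{s+2}g''(z).\end{aligned}$$

Use this in each coordinate, and put $\zeta=(u,\mathbf 1-v)\in\mathbb R_+^{2d}$. For smooth $g$ we obtain

$$\{(s+1)(s+2)\}^d\,\Pi^s\,\mathcal L[g(z)]=\partial_{\zeta_1}\cdots\partial_{\zeta_{2d}}\{\Pi^{s+2}g(z)\}.$$

Multiply by $F$, which is $C^{2d}$ on the orthant and supported in $\{\ell\le\delta\}$. Integrating by parts once in each $\zeta_j$ gives

$$\{(s+1)(s+2)\}^d\mathcal LT_Fg=\sum_{A\subset\{1,\dots,2d\}}\int_{\mathbb R_+^A}(\partial_AF)\,\Pi^{s+2}g(z)\,d\zeta_A.$$

Here $\partial_A=\prod_{j\in A}\partial_{\zeta_j}$, and the coordinates outside $A$ are set to zero. The term $A=\emptyset$ is $F(\mathbf 0,\mathbf 1)g(r)$. Since $|\partial_AF|\le Cs^{2d}$, we get

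$$\mathcal LT_Fg=\kappa g+\mathcal Eg,\qquad\mathcal Eg(r)=\int g(z)\,\omega(d\zeta),\qquad\int e^{s\ell/2}\,d|\omega|\le C/s,\tag{11}$$

where $c\le\kappa\le C$ and $\omega$ is a signed measure on $\{\ell\le\delta\}$. Both $T_F$ and $\mathcal E$ are bounded on $L^1$, so (11) holds for all $g\in L^1$ in the sense of distributions. For $g=h$ it also holds pointwise on $U_\delta$.

The adjoint of $\mathcal E$ sends a test function $g$ to

$$w\mapsto\int\Pi^{-1}g\Big(\frac{w-u}{v-u}\Big)\,\omega(d\zeta).$$

This again vanishes outside $[-1,2]^d$, because $u+(v-u)[-1,2]^d\subset[-1,2]^d$. Its $C^{3d}$ norm is at most $(C/s)\|g\|_{C^{3d}}$. Thus $\|\mathcal Eh\|_{-3d}\le(C/s)\|h\|_{-3d}$. Also, $\mathcal L$ has order $2d$ and polynomial coefficients bounded uniformly in $s$, so $\|\mathcal LT_Fh\|_{-3d}\le C\|T_Fh\|_{-d}$. For large $s$, (11) therefore yields

$$\|h\|_{-3d}\le C\|T_Fh\|_{-d}.\tag{12}$$

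*Step 3: recovering the blur.* Let

$$\Lambda=\sup_{r\in U_{2\delta}}e^{-s\operatorname{dist}(r)/2}|h(r)|.$$

For $\ell\le\delta$ we have $|f(u)f(v)-f^*(u)f^*(v)|\le2B\Lambda e^{s\ell/2}$. Hence $|N_0-N_0^*|\le C\Lambda s^{-2d}$ and $|F-F^*|\le C\Lambda s^{2d}e^{s\ell/2}$. Integration gives

$$\iint\Pi^{s-1}|F-F^*|\le C\Lambda,\qquad\iint\ell\,\Pi^{s-1}|F-F^*|\le C\Lambda/s.\tag{13}$$

By normalization, $\iint\Pi^{s-1}(F-F^*)=0$. So for $r\in U_\delta$ and $|\alpha|\le2d$,

$$\partial^\alpha T_{F-F^*}f^*(r)=\iint\Pi^{s-1}(F-F^*)\big\{(v-u)^{\alpha+\mathbf 1}\,\partial^\alpha f^*(z)-\partial^\alpha f^*(r)\big\}\,du\,dv.$$

The term in braces is at most $C\ell$ in modulus, because $\beta>2d$. By (13), $|\mathcal LT_{F-F^*}f^*|\le C\Lambda/s$ on $U_\delta$.

Both $\bar q$ and $\bar q^*$ have $C^\beta$ norm at most $B$ on $U_\delta$. Thus (9) and (10) give $|\mathcal L(\bar q-\bar q^*)|\le C\epsilon^{\gamma_1}$ there. Since $\operatorname{dist}(z)\le\operatorname{dist}(r)+\ell$, (11) gives $|\mathcal Eh(r)|\le(C\Lambda/s)e^{s\operatorname{dist}(r)/2}$ on $U_\delta$. Applying $\mathcal L$ to the identity in (10), we conclude that

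$$e^{-s\operatorname{dist}(r)/2}|h(r)|\le C\epsilon^{\gamma_1}+C\Lambda/s,\qquad r\in U_\delta.$$

On $U_{2\delta}\setminus U_\delta$, apply (9) to $h$ and use $\|h\|_{-d}\le\|h\|_1$. The same left side is then at most $Ce^{-s\delta/2}\|h\|_1^{\gamma_1}\le C\epsilon^{\gamma_1}$. Hence $\Lambda\le C\epsilon^{\gamma_1}+C\Lambda/s$, and so $\Lambda\le C\epsilon^{\gamma_1}$ for large $s$.

*Step 4: conclusion.* By (13), $\|T_{F-F^*}f^*\|_1\le C\Lambda$. Combining this with (10) and (12) gives $\|h\|_{-3d}\le C(\epsilon+\Lambda)\le C\epsilon^{\gamma_1}$. □

**Lemma 7.** *Put $\varsigma=\|f-f^*\|_{-3d}$. If both laws satisfy (C1), then $\|\varphi-\varphi^*\|_\infty\le C\varsigma^{1/(4d)}$. If both belong to $\mathcal P_\beta$, then*
$$\|\varphi-\varphi^*\|_\infty+\|f-f^*\|_1\le C\varsigma^{\gamma_2},\qquad\gamma_2=\beta/(\beta+4d).$$

**Proof.** Let $t=\|\varphi-\varphi^*\|_\infty$. By the Lipschitz condition, the region between the frontiers contains a cube of side $ct$. On this cube $f-f^*$ has constant sign and modulus at least $1/B$. A bump function of height $ct^{3d}$ gives $\varsigma\ge ct^{4d}$.

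For the second claim we may assume that $\varsigma$ is small and positive. Put $\eta=\varsigma^{1/(\beta+4d)}$, so that $t\le C\eta$. Every point of $\Psi\cup\Psi^*$ is within $C\eta$ of a cube of side $\eta$ contained in $\Psi\cap\Psi^*$. On that cube $f-f^*=b-b^*$. Lemma 6 gives

$$|b-b^*|\le C(\eta^\beta+\eta^{-4d}\varsigma)\le C\eta^\beta\quad\text{on }\Psi\cup\Psi^*.$$

Consequently, uniformly on the unit cube,

$$f-f^*=b\,(I_\Psi-I_{\Psi^*})+O(\eta^\beta).\tag{14}$$

For smooth $g$, the function $g(x)/b(x,y)$ extends from the unit cube to a function that vanishes outside $[-1,2]^d$ and has $C^{3d}$ norm at most $C\|g\|_{C^{3d}}$. Testing (14) against it yields

$$\Big|\int g(\varphi-\varphi^*)\Big|\le C\varsigma\|g\|_{C^{3d}}+C\eta^\beta\|g\|_1.\tag{15}$$

Suppose $\varphi(x)\ne\varphi^*(x)$, say with $\psi(x)>0$. By (C4), $\varphi\ge C_1\eta/B$ at the point $x+C_1\eta(\mathbf 1-x)$. Since $t\le C\eta$, for large $C_1$ both frontiers are positive on a cube of side $\eta$ containing that point. There $\varphi-\varphi^*=\psi-\psi^*$. Lemma 6 and (15) now give

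$$|\varphi-\varphi^*|(x)\le|\psi-\psi^*|(x)\le C\eta^\beta.$$

The $L^1$ bound follows from (14). □

**Proof of Theorem 2.** *Upper bounds.* Let $\hat S=n^{-1}\sum_i\varpi_i\delta_{R_i}$, with total mass $\hat\varpi$, and put $\bar\varpi=E\hat\varpi$. Then $E\hat S=\bar\varpi Q_P$, $0\le\varpi_i\le B^{ds}$ and $\bar\varpi\ge cB^{-ds}s^{-2d}$.

Expand test functions in Fourier series on $[-1,2]^d$. Since $\sum_{j\in\mathbb Z^d}(1+\|j\|)^{-2d}<\infty$, the Cauchy–Schwarz inequality and a variance bound for each Fourier coefficient give

$$E\|\hat S-\bar\varpi Q_P\|_{-d}+E|\hat\varpi-\bar\varpi|\le CB^{ds}n^{-1/2}.$$

Moreover, $\bar\varpi(\hat Q-Q_P)=(\hat S-\bar\varpi Q_P)+(\bar\varpi-\hat\varpi)\hat Q$. By the definition of $\hat P$, the variable $\epsilon_n=\|Q_{\hat P}-Q_P\|_{-d}$ therefore satisfies

$$E\epsilon_n\le C_0^sn^{-1/2},$$

where $C_0>1$ depends only on $d$ and $B$.

For (i), take $s=\lceil\log n/(4\log C_0)\rceil$. Proposition 3 with $\beta=3d$, Lemma 7 and Jensen's inequality bound the risk by

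$$C(n^{-1/4}+e^{-s/(8B)})^{1/(20d)}\le Cn^{-\gamma}.$$

For (ii), let $D=\|\hat\varphi-\varphi\|_\infty+\|\hat f-f\|_1$ and $\gamma_3=\gamma_1\gamma_2$. Then $0<1-\gamma_3\le8d/\beta$. Proposition 3 and Lemma 7 give

$$D\le C\big(\epsilon_n+e^{-s/(8B)}D\big)^{\gamma_3}.$$

According to which term in the parentheses is larger,

$$D\le C\epsilon_n^{\gamma_3}\qquad\text{or}\qquad D\le C\exp\Big\{-\frac{s\gamma_3}{8B(1-\gamma_3)}\Big\}.$$

For the stated $s$, the second bound is at most $Cn^{-\gamma_3/2}$. Hence

$$ED\le CC_0^sn^{-\gamma_3/2}\le Cn^{-1/2+K/\beta},\qquad K=4d+32Bd\log C_0.$$

*Lower bound.* For small $t\ge0$, let $\Psi^t$ have frontier $(1-t)(x_1^2-1/4)_+$. The uniform law on $\Psi^t$ belongs to $\mathcal P_\beta$. Fix an interior point $w_0$ of the convex set $\Psi^0$. Then

$$\Psi^0\subset\Psi^t\subset\Omega:=w_0+(1+C_1t)(\Psi^0-w_0).$$

Draw the $(\mu_i,\sigma_i)$ independently from a density whose square root is smooth and compactly supported in the admissible region. For a set $S$, let $p_S$ be $\operatorname{vol}(S)^k$ times the density of one group when $\varepsilon$ is uniform on $S$. Then $p_S$ increases pointwise with $S$.

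Replacing $\Psi^0$ by $\Omega$ has the same effect on the law of a group as transforming the prior by

$$(\mu,\sigma)\mapsto(\mu-C_1t\sigma w_0,\ (1+C_1t)\sigma).$$

This moves the prior by $O(t)$ in Hellinger distance, and mixing cannot increase that distance. The volumes differ by $O(t)$. Therefore

$$\|\sqrt{p_{\Psi^t}}-\sqrt{p_{\Psi^0}}\|_2\le\|\sqrt{p_\Omega}-\sqrt{p_{\Psi^0}}\|_2=O(t),$$

and the same order holds after normalization. With $t=cn^{-1/2}$, the two laws of the sample are within total variation distance $1/2$, while the frontiers differ by $3t/4$. Le Cam's inequality completes the proof. □

**Proof of Corollary 4.** For $x\in[0,x_0]^{d_x}$, the probability $P(\varepsilon_x\ge x)$ is bounded below uniformly over the class. Hence $|\hat\varphi_m(x)-\varphi_m(x)|\le C\|\hat f-f\|_1$.

The statistic $V$ is a function of the pure variables of its group. For any $P^*$ and $|g|\le1$,

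$$E_P[g(V)(\bar\rho_P-\bar\rho_{P^*})(V)]=\big\{E_P[g(V)\rho]-E_{P^*}[g(V)\rho^*]\big\}+(E_{P^*}-E_P)[g(V)\bar\rho_{P^*}(V)].$$

The right side is at most $\|\varphi-\varphi^*\|_\infty+2k\|f-f^*\|_1$. Take $g=\operatorname{sign}(\bar\rho_P-\bar\rho_{P^*})$, condition on $\hat P=P^*$, and apply Theorem 2(ii). □
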